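# Latching in Imitation Learning: The Exact Price of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy cloned with its previous actions among its inputs can predict held-out demonstrations almost perfectly and still fail once it takes control. Spencer et al. (2021) attributed this latching to feedback, but left the strength of that feedback unquantified. We determine its worst-case cost exactly, in the infinite-data regime, when the expert knows more than the learner. Fix the expert's action noise, the learner's sensor, the decoding rule and the loss, and let the rest of the partially observed environment be arbitrary. A single inequality then constrains the clone at every horizon, and a coding argument shows that it is tight. The worst-case long-run error is therefore the value of a one-step optimization problem.

For classification we obtain an explicit *loop gain* $\kappa$. If $\kappa<1$, plain behavior cloning achieves the $O(T\epsilon)$ error of interactive methods in every environment, with no simulator, expert queries or density ratio bound. If $\kappa>1$, it can suffer $\Omega(\min\{T,T^2\epsilon\})$ error even when its actions have no effect on the world. We also show that the tolerable sensor error falls exponentially with perception latency, and we find the exact exponent.

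## 1 Introduction

Imitation learning turns control into prediction: record an expert, and fit a model of what the expert does next. The expert's recent actions are among the best predictors available. At deployment, however, those inputs are supplied by the learner itself.

Picture a cloned driver that has stopped by mistake at an empty crossing. In the demonstrations, a driver who keeps braking has usually seen something that the cameras missed. The clone therefore reads its own braking as evidence of a hazard, and brakes again. Meanwhile the cameras keep reporting an empty road. Whether the car ever moves depends on which stream of evidence wins.

Spencer et al. (2021) asked when cached demonstrations can give the $O(T\epsilon)$ error of DAgger (Ross et al., 2011) instead of the $O(T^2\epsilon)$ error of behavior cloning (BC). They divided problems into Easy, Hard and Goldilocks regimes according to realizability and the density ratio. They also remarked on the difficulty of formalizing why near-direct access to previous actions does the most harm. Later work explained why latching can occur and found phase transitions in a bandit example (Ortega et al., 2021; Swamy et al., 2022). To our knowledge, no earlier result characterizes its severity over general dynamics.

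Our main idea is that the clone's false belief obeys a budget, measured in relative entropy. Only its own actions can add to the budget. Every surprising sensor reading draws on it, and the dynamics cannot replenish it. Conversely, an adversarial environment can store the budget and spend it with vanishing waste, so the accounting is exact.

We make three contributions:

1. We give an exact formula for the worst-case long-run error of BC over all finite partially observed environments, for any fully supported expert and any sensor, decoder and loss (Theorem 1).
2. We derive sharp thresholds between linear and compounding error, for greedy and for sampled actions (Theorems 2–4).
3. We determine the exponential rate at which the threshold shrinks with latency (Theorem 5).

## 2 Preliminaries: The Latching Problem

All state, action and observation sets are finite. An **interface** is a set of types $\Theta$, where each type $\theta$ has:

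- an expert action distribution $\pi_\theta\in\Delta(\mathcal A)$ with positive entries;
- a sensor $O_\theta(\cdot\mid a)\in\Delta(\mathcal Y)$;
- a continuous loss $\ell(\theta,\cdot):\Delta(\mathcal A)\to[0,\infty)$ with minimum $0$.

An **environment** with this interface has a hidden state $x_t$, which determines a type $\theta_t$. At each step $t\le T$, the state $x_t$ and an observation $z_t$ are drawn from a kernel $K_t$. The kernel may depend arbitrarily on $x_{t-1}$ and on everything observed so far, including actions. An action $a_t$ is then taken, and a reading $y_t\sim O_{\theta_t}(\cdot\mid a_t)$ arrives. The expert draws $a_t\sim\pi_{\theta_t}$. A learner's policy sees only
$$h_t=(z_1,a_1,y_1,\dots,z_{t-1},a_{t-1},y_{t-1},z_t).$$

Every finite POMDP with a fully supported expert has this form: take the types to be the states and $y_t$ to be the next observation. The formulation also lets a small interface stay fixed while the hidden state, the dynamics and the other observations vary.

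**Two beliefs.** Let $b_t$ be the law of $\theta_t$ given $h_t$ in the demonstrations. Let $\beta_t$ be its law given $h_t$ when a learner chose the actions. The belief $\beta_t$ is the same for every learner's policy, because the action probabilities cancel in Bayes' rule. For $b\in\Delta(\Theta)$, write
$$\pi_b=\sum_\theta b(\theta)\pi_\theta,\qquad O_b=\sum_\theta b(\theta)O_\theta,\qquad b^a(\theta)=\frac{b(\theta)\pi_\theta(a)}{\pi_b(a)}.$$

As in Spencer et al., data are unlimited. An unrestricted sequence model then learns $\pi_{b_t}$, the law of the expert's action given $h_t$. The **clone** draws $a_t\sim d(b_t)$ for a fixed decoder $d:\Delta(\Theta)\to\Delta(\mathcal A)$. Sampling from $\pi_b$, playing its most likely action, and temperature scaling are all decoders.

**Three errors.** Let $e(\beta)=\min_\nu\mathbb E_{\theta\sim\beta}\,\ell(\theta,\nu)$, and define
$$\mathrm{err}=\frac1T\sum_t\mathbb E_{\rm clone}\,\ell(\theta_t,d(b_t)),\qquad \epsilon=\max_{\text{policies}}\frac1T\sum_t\mathbb E\,e(\beta_t),\qquad \epsilon_{\rm ho}=\frac1T\sum_t\mathbb E_{\rm expert}\,e(b_t).$$
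These are the *in situ*, *interactive* and *held-out* errors. Forward training with a queryable expert (Ross and Bagnell, 2010) learns the best response to $\beta_t$, so its total loss is at most $T\epsilon$.

**Problem 1.** *Given an interface and a decoder, how large can $\mathrm{err}$ be in an environment with interactive error $\epsilon$? In particular, when is the clone's total loss $O(T\epsilon)$?*

The problem concerns more than one algorithm. Reweighting demonstrations by a positive function of $h_t$, such as a density ratio on the learner's inputs, leaves $\pi_{b_t}$ unchanged. Moreover, the same demonstrations arise from a fully observed problem whose state is $h_t$ and whose expert is $\pi_{b_t}$. Any purely offline method that exactly recovers realizable experts must therefore return $\pi_{b_t}$.

## 3 Earlier Accounts of Latching

Latching has been reported repeatedly in driving (Bansal et al., 2018; Codevilla et al., 2019). It has been studied as causal confusion (de Haan et al., 2019) and as the copycat problem (Wen et al., 2020). Park and Levine (2026) find that history can still lower the fitting loss of modern policies while hurting their performance.

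The distinction between $b_t$ and $\beta_t$ is due to Ortega and Braun (2010) and Ortega et al. (2021). The closest work to ours is Swamy et al. (2022), who study a hidden context that stays fixed during an episode. They prove that on-policy methods can be asymptotically consistent where off-policy methods are not, and they exhibit phase transitions for BC in a bandit. We allow the hidden state to evolve arbitrarily and give matching upper and lower bounds.

Sharper analyses of BC control a divergence between whole trajectories (Foster et al., 2024; Rohatgi et al., 2025). Such bounds say little when many mistakes per episode are unavoidable. Other remedies for misspecification interact with the environment (Spencer et al., 2021; Espinosa-Dice et al., 2025).

Our techniques have several precedents:

- Relative entropy between two filters is a standard potential in filter stability (Clark et al., 1999).
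- Gossner and Tomala (2006) characterize long-run distributions of correctly specified beliefs by an entropy constraint.
- Our lower bound repeatedly converts one pair of distributions into another. The conversion is the distillation and dilution of distinguishability (Matsumoto, 2010; Wang and Wilde, 2019).
- Thresholds for mislearning a fixed state appear in economics (Bohren, 2016; Frick et al., 2023).

## 4 The Feedback Law

For beliefs $\beta\ll b$ and an action $a$, define
$$\gamma(\beta,b,a)=\underbrace{\mathbb E_{\theta\sim\beta}\log\frac{\pi_b(a)}{\pi_\theta(a)}}_{\text{false evidence from the action}}-\underbrace{\mathrm{KL}\big(O_\beta(\cdot\mid a)\,\big\|\,O_{b^a}(\cdot\mid a)\big)}_{\text{correction from the sensor}}.$$

**Lemma 1 (Balance).** *In every environment and under every learner's policy,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\gamma(\beta_t,b_t,a_t)\ \ge\ 0 .$$
*If $b_t$ is instead computed from a model with the correct interface but wrong kernels $\hat K_t$, the right side becomes $-\eta$, where $\eta=\frac1T\sum_t\mathbb E\,\mathrm{KL}(K_t\|\hat K_t)$ is assumed finite.*

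*Proof.* See Appendix A.1.

Put $\Gamma(\beta,b)=\mathbb E_{a\sim d(b)}\gamma(\beta,b,a)$ and $L(\beta,b)=\mathbb E_{\theta\sim\beta}\,\ell(\theta,d(b))$. Define
$$\boxed{\ \Phi(\epsilon)=\sup\Big\{\mathbb E_\mu L(\beta,b)\ :\ \mathbb E_\mu e(\beta)\le\epsilon,\quad \mathbb E_\mu\Gamma(\beta,b)\ge0\Big\}\ }$$
where $\mu$ ranges over finitely supported distributions on pairs $\beta\ll b$. Neither the horizon nor the dynamics appears. There are only two constraints, so three pairs suffice.

We say that the interface and decoder **leak** if $\Gamma(\beta,\beta)>0$ for some $\beta$. This means that a clone with a correct belief can mislead itself in one step.

**Theorem 1 (Feedback law).** *Fix any interface and decoder.*

1. *In every environment and at every horizon, $\mathrm{err}\le\Phi(\epsilon)$.*
2. *If there is a leak, then for every $\epsilon>0$,*
$$\lim_{T\to\infty}\ \sup\{\mathrm{err}:\text{horizon }T,\ \text{interactive error}\le\epsilon\}\ =\ \Phi(\epsilon).$$
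3. *If there is no leak, then $b_t=\beta_t$ almost surely along the clone's trajectory, in every environment.*

*Proof.* See Appendix A.2.

Part 2 says that no argument valid for all dynamics can improve on Lemma 1 at long horizons. Its proof builds an environment that compresses the clone's accumulated false belief into one hidden event, which is nearly certain but which the clone considers nearly impossible. The environment then uses that event to install whichever pairs of beliefs it wants next.

## 5 The Three Regimes of Feedback

We now specialize to classification, and return to general experts in Section 5.4.

Each type has an *intended action* $i(\theta)$, and the loss is the probability of playing a different action. The expert executes its intention with probability $1-p$ and otherwise picks another action uniformly. The strength of its action as evidence is
$$\lambda=\frac{(1-p)(|\mathcal A|-1)}{p}>1 .$$
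The clone is greedy, so it plays the most likely intention under $b_t$.

The reading $y_t\in\mathcal A$ is a hindsight guess of the intention, and it satisfies $O_\theta(i(\theta)\mid a)\ge1-q$ for all $\theta$ and $a$. Any sufficiently accurate function of the next observation qualifies, and the learner need not know that function. Let $\mathcal E(\lambda,q)$ be the class of all such environments, with any number of types. An environment is *exogenous* if its kernels and sensors ignore the actions.

**Definition (Loop gain).** For $0<q\le1/3$,
$$\kappa=\frac12\left(\frac{1+\lambda q}{1-q}\right)^{1-q}\left(\frac{\lambda(1-q)}{q}\right)^{q}.$$

As $q\to0$ with $\lambda q$ fixed, $\kappa\to(1+\lambda q)/2$. For accurate sensors, the threshold $\kappa=1$ is therefore $\lambda q\approx1$.

### 5.1 The Easy Regime: No Leak

If $q=0$, the reading reveals everything that the action could have revealed, so there is no leak. By Theorem 1, the clone holds the correct belief and $\mathrm{err}\le\epsilon$. Fully observed problems fall in this regime.

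### 5.2 The Hard Regime: Loop Gain Above One

**Theorem 2 (Latching).** *If $\kappa>1$, there is $c=c(\lambda,q)>0$ with the following property. For every $T$ and $\epsilon\in(0,1]$, some exogenous environment in $\mathcal E(\lambda,q)$ has interactive and held-out errors at most $\epsilon$, and*
$$T\cdot\mathrm{err}\ \ge\ c\min\{T,\ T^2\epsilon\}.$$

*Proof.* See Appendix A.3.

The environment is the empty crossing of Section 1. Its density ratio over world states is exactly one. A clone that is denied its previous actions has error at most $\epsilon$ there.

### 5.3 The Goldilocks Regime: Loop Gain Below One

**Theorem 3 (No compounding).** *Suppose $\kappa<1$, and let $A=1+\frac{2\log(1/q)}{\log(1/\kappa)}$. In every environment in $\mathcal E(\lambda,q)$ and at every horizon,*
$$\mathrm{err}\le A\epsilon .$$
*If the environment is exogenous, then also $\mathrm{err}\le2A^2\epsilon_{\rm ho}$. With the model error of Lemma 1, the first bound becomes $A\epsilon+\eta/\log(1/\kappa)$.*

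*Proof.* See Appendix A.4.

Suppose the noise-free expert $\pi^*$ has disadvantage at most $u$ for some cost $J$. The performance difference lemma then gives
$$J(\text{clone})\le J(\pi^*)+A\,uT\epsilon .$$
Up to the factor $A$, this is DAgger's bound, obtained from cached demonstrations alone.

The gain increases with $\lambda$, so noisier demonstrations lower it. For any $q<1/3$, enough noise makes $\kappa<1$. This gives a guarantee under partial observability for noise injection, which was proposed by Laskey et al. (2017). The noise helps here because it makes past actions less convincing.

### 5.4 Sampled Actions

Consider an arbitrary interface with $d(b)=\pi_b$ and $\ell(\theta,\nu)=\mathrm{KL}(\nu\|\pi_\theta)$. Let $\kappa_s\in[0,\infty]$ be the least constant such that, for all $\theta$ and $b$,
$$\mathrm{KL}(\pi_b\|\pi_\theta)\le\kappa_s\,\mathbb E_{a\sim\pi_b}\mathrm{KL}\big(O_\theta(\cdot\mid a)\,\|\,O_{b^a}(\cdot\mid a)\big).$$

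**Theorem 4 (Sampling).** *Suppose that $|\Theta|\ge2$, the $\pi_\theta$ are distinct, and the sensors have positive entries.*

1. *If $\kappa_s<1$, then $\mathrm{err}\le C\epsilon$ in every environment, where $C$ depends only on the interface.*
2. *If $\kappa_s>1$, there is $c>0$ such that, for every $\epsilon>0$ and all large $T$, some environment has interactive error at most $\epsilon$ and $\mathrm{err}\ge c$.*

*Proof.* See Appendix A.5.

This covers the noisy bandit interface of Ortega et al. (2021) and Swamy et al. (2022), with the context now free to change in any way.

### 5.5 Latency

Return to greedy classification. Let $\mathcal E_k(\lambda,q)$ be defined like $\mathcal E(\lambda,q)$, except that $h_t$ contains only the readings $y_1,\dots,y_{t-k}$. A reading affects nothing before it is shown. Beliefs and errors refer to this shorter history, and $k=1$ is the earlier model.

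**Theorem 5 (Latency).** *Fix $\lambda>1$ and let $r_k=\log(4\lambda^k)$.*

1. *If $q\le\lambda^{-k}/(8k^2r_k)$, then $\mathrm{err}\le(1+16kr_k\lambda^{k-1})\,\epsilon$ throughout $\mathcal E_k(\lambda,q)$, at every horizon.*
2. *If $k\ge k_0(\lambda)$ and $q\ge12\lambda^{1-k}/\log\lambda$, then the conclusion of Theorem 2 holds in $\mathcal E_k(\lambda,q)$, with $c=c(\lambda,k)>0$.*

*Proof.* See Appendix A.6.

The critical sensor error is thus $\lambda^{-k}$, up to a factor polynomial in $k$.

## 6 Consequences for Benchmarks

Spencer et al. found that BC does well on standard control benchmarks, and they called for benchmarks that reproduce the failures seen in practice. A benchmark that gives the learner the expert's own state has no leak. Our results identify three parameters that control difficulty: expert noise, hindsight error and latency.

| Hindsight error $q$ | 0.001 | 0.01 | 0.05 | 0.10 |
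|---|---|---|---|---|
| Expert noise $p$ at which $\kappa=1$ | 0.00103 | 0.0120 | 0.092 | 0.231 |

*Table 1. Thresholds for two actions and $k=1$. Latching is possible when $p$ is below the listed value.*

The environment in Appendix A.3 has only a few hidden states and could serve as a small test case.

## 7 Discussion

We have determined the worst-case long-run error of a clone that treats its own actions as evidence. Missing information makes false evidence possible, and the loop gain decides whether it compounds. The causal and feedback accounts of latching thus describe different parts of one mechanism.

The results have limits. They concern misspecification caused by missing information, with unlimited data and full histories. Apart from the model-error term in Lemma 1, they do not cover restricted policy classes. They give no sample complexity, and noisy experts carry a statistical cost of their own (Sriraman et al., 2026). The lower bounds are worst cases over dynamics, so a particular environment may behave well when $\kappa>1$. Finally, we have not determined the finite-horizon rate at $\kappa=1$.

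## A Appendix

We use the chain rule and data processing for relative entropy, and the Donsker–Varadhan inequality
$$\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f.\tag{DV}$$

### A.1 Proof of Lemma 1 (Balance)

Let $\bar\beta_t$ and $\bar b_t$ be the two posteriors on the full hidden state given $h_t$. They have the same support, because every $\pi_\theta$ is positive. Put $D_t=\mathbb E\,\mathrm{KL}(\bar\beta_t\|\bar b_t)$, so that $D_1=0$.

Drop the time index, and let $\theta$ be the type of $x$. After action $a$ and reading $y$, the posteriors become
$$\bar\beta^+(x)=\frac{\bar\beta(x)\,O_\theta(y\mid a)}{O_\beta(y\mid a)},\qquad \bar b^+(x)=\frac{\bar b(x)\,\pi_\theta(a)\,O_\theta(y\mid a)}{\pi_b(a)\,O_{b^a}(y\mid a)}.$$
Hence
$$\log\frac{\bar\beta^+(x)}{\bar b^+(x)}=\log\frac{\bar\beta(x)}{\bar b(x)}+\log\frac{\pi_b(a)}{\pi_\theta(a)}-\log\frac{O_\beta(y\mid a)}{O_{b^a}(y\mid a)}.\tag{1}$$
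Under a learner's policy, $x_t$ has law $\bar\beta_t$ given $(h_t,a_t)$. Evaluating (1) at $(x_t,a_t,y_t)$ and taking expectations gives
$$\mathbb E\,\mathrm{KL}(\bar\beta_t^+\|\bar b_t^+)=D_t+\mathbb E\,\gamma(\beta_t,b_t,a_t).$$

Both posteriors next pass through the same kernel $K_{t+1}$ and are conditioned on $z_{t+1}$. By data processing and the chain rule,
$$D_{t+1}\le D_t+\mathbb E\,\gamma(\beta_t,b_t,a_t).\tag{2}$$
Set $D_{T+1}=\mathbb E\,\mathrm{KL}(\bar\beta_T^+\|\bar b_T^+)\ge0$ and sum over $t$.

With wrong kernels, the chain rule adds $\mathbb E\,\mathrm{KL}(K_t\|\hat K_t)$ at each use of a kernel, including the initial one. ∎

### A.2 Proof of Theorem 1 (Feedback Law)

**Part 1.** Let $\mu$ be the law of $(\beta_t,b_t)$ under the clone at a uniformly random time. Then $\mathbb E_\mu L=\mathrm{err}$ and $\mathbb E_\mu e\le\epsilon$. Lemma 1 gives $\mathbb E_\mu\Gamma\ge0$.

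**Part 3.** If $D_t=0$, then $\beta_t=b_t$ almost surely. With no leak, (2) then gives $D_{t+1}=0$. The claim follows by induction.

**Part 2.** Rescale so that $\ell\le1$. Fix $\xi\in(0,1)$ and a belief $\beta^\circ$ with $\Gamma(\beta^\circ,\beta^\circ)>0$.

*Step 1: a strictly feasible list.* Take a feasible $\mu$ with $\mathbb E_\mu L\ge\Phi(\epsilon)-\xi$. A pair $(\delta_\theta,\delta_\theta)$ has $e=\Gamma=0$. Let $\mu'$ put mass $\min\{\epsilon,1\}/2$ on $(\beta^\circ,\beta^\circ)$ and the rest on such a pair. Then $(1-\xi)\mu+\xi\mu'$ satisfies both constraints strictly.

Approximating its weights by rationals gives a list $(\beta^j,b^j)_{j=1}^m$ with
$$\bar e:=\frac1m\sum_je(\beta^j)<\epsilon,\qquad \bar L:=\frac1m\sum_jL(\beta^j,b^j)\ge\Phi(\epsilon)-3\xi,\qquad G:=\sum_j\Gamma(\beta^j,b^j)>0.$$
Put $D=\sum_j\mathrm{KL}(\beta^j\|b^j)$. Choose an integer $m_0$ with $m_0\,\Gamma(\beta^\circ,\beta^\circ)\ge D+G$.

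Let $n=\lceil\sqrt T\rceil$. Repeat the list $n$ times, and let $\boldsymbol\beta$ and $\mathbf b$ be the resulting product laws on words in $\Theta^{nm}$. Below, $\delta=e^{-c_1n}$ for a sufficiently small $c_1>0$ that does not depend on $T$, and $T$ is large.

By Hoeffding's inequality, the set
$$U=\{w:\boldsymbol\beta(w)\le e^{n(D+G/3)}\,\mathbf b(w)\}$$
has $\boldsymbol\beta(U)\ge1-\delta$. So $\tilde{\boldsymbol\beta}=\boldsymbol\beta(\cdot\mid U)$ satisfies
$$\mathrm{TV}(\tilde{\boldsymbol\beta},\boldsymbol\beta)\le\delta,\qquad \tilde{\boldsymbol\beta}\le2e^{n(D+G/3)}\,\mathbf b.\tag{3}$$

*Step 2: the environment.* Time is divided into blocks and truncated at $T$. At the start of each block a hidden word $w$ is drawn, and its letters are the successive types. The observations $z_t$ are empty.

The first block has length $nm_0$ and i.i.d. letters from $\beta^\circ$. In that block, use this product law as the prior in place of both $\boldsymbol\beta$ and $\mathbf b$. Later blocks have length $nm$.

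At the end of a block, let $\mathbf b^+$ be the posterior on its word from the prior $\mathbf b$, with the block's actions treated as the expert's. Let $\boldsymbol\beta^+$ be the posterior from the prior $\boldsymbol\beta$, with the actions treated as a learner's. Set $\boldsymbol\beta^+=0$ if the readings are impossible under that prior. Both are functions of the history. Define
$$V=\{w:\boldsymbol\beta^+(w)>e^{n(D+2G/3)}\,\mathbf b^+(w)\},\qquad \alpha=\mathbf b^+(V)\le e^{-n(D+2G/3)}.$$

If $\boldsymbol\beta^+(V)<1-\sqrt\delta$, the environment *stops*, and the type stays at a fixed known value from then on. Otherwise the next word is drawn from
$$\tilde{\boldsymbol\beta}\quad\text{if }w\in V,\qquad\qquad\frac{\mathbf b-\alpha\tilde{\boldsymbol\beta}}{1-\alpha}\quad\text{if }w\notin V,$$
where these two laws are always on $\Theta^{nm}$. The second is a probability distribution, since (3) gives $\alpha\tilde{\boldsymbol\beta}\le2e^{-nG/3}\,\mathbf b\le\mathbf b$.

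*Step 3: what the clone believes.* Suppose the demonstration posterior at the end of a block is $\mathbf b^+$, as it is for the first block. If the environment does not stop, the demonstration law of the next word given the history is exactly
$$\alpha\tilde{\boldsymbol\beta}+(\mathbf b-\alpha\tilde{\boldsymbol\beta})=\mathbf b.$$
By induction, this holds at the start of every later block. Since $\mathbf b$ is a product law, the clone has belief $b^j$ at list position $j$ and plays $d(b^j)$, whatever it has seen.

*Step 4: what is true.* Define an *ideal* environment with the same first block and stopping rule, in which every later word is drawn afresh from $\boldsymbol\beta$. There, under any policy, the word has conditional law $\boldsymbol\beta^+$ at the end of its block. The probability of continuing with $w\notin V$ is therefore at most $\sqrt\delta$ per block.

Couple the two environments block by block, using (3). Under any policy, their joint laws of types and histories differ in total variation by at most $T(\sqrt\delta+\delta)=o(1)$.

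*Step 5: interactive error.* Consider the predictor that uses the minimizer for $\beta^j$ at position $j$, and a zero-loss prediction after stopping. In the ideal environment its average loss is at most $\bar e+O(n/T)$, under every roll-in policy. By Step 4, the real environment has interactive error at most $\bar e+o(1)\le\epsilon$.

*Step 6: the clone's error.* Run the clone's policy from Step 3 in the ideal environment. By (1), $\log(\boldsymbol\beta^+(w)/\mathbf b^+(w))$ is a sum of independent bounded terms, one for each step of the block. Its mean is $n(D+G)$ in later blocks, and at least this in the first block.

Hoeffding's inequality gives $\Pr(w\notin V)\le\delta$. This probability equals $\mathbb E[1-\boldsymbol\beta^+(V)]$. By Markov's inequality, each block therefore causes a stop with probability at most $\sqrt\delta$.

The clone's average loss is thus at least $\bar L-o(1)$ in the ideal environment. By Step 4, the same holds in the real one. Letting $\xi\to0$ and using Part 1 completes the proof. ∎

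### A.3 Proof of Theorem 2 (Latching)

Call two of the actions Go and Brake. The environment has two hidden modes.

- **Clear.** The intention is Go. The reading is Brake with probability $q$, and Go otherwise. This mode is permanent.
- **Hazard.** At each step the intention is independently Brake with probability $\omega>1/2$, and Go otherwise. Go is read correctly. Brake is read as Go with probability $q$, and correctly otherwise. After each step, with probability $\zeta$, a public all-clear is shown and the mode becomes Clear.

Before any all-clear, let $R_t$ be the clone's odds on Hazard. The clone brakes whenever $R_t>1/(2\omega-1)$. If it brakes and no all-clear follows, $R_t$ is multiplied by
$$(1-\zeta)\,\frac{1-\omega+\omega\lambda q}{1-q}\quad\text{if }y_t=\text{Go},\qquad\qquad(1-\zeta)\,\frac{\omega\lambda(1-q)}{q}\quad\text{if }y_t=\text{Brake}.$$

When the true mode is Clear, these factors are i.i.d. Their expected logarithm tends to $\log\kappa>0$ as $(\omega,\zeta)\to(1/2,0)$. Fix $\omega>1/2$ and $\zeta>0$ for which it is positive.

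A random walk with positive drift has an almost surely finite infimum. We can therefore choose prior odds $R_1$ so that, given Clear, $R_t$ stays above $1/(2\omega-1)$ forever with probability at least $1/2$. The clone is then wrong at every step with probability at least $c_0=1/(2(1+R_1))$.

The constant prediction Go makes at most $1/\zeta$ expected mistakes in total, whoever chooses the actions. Use this construction with probability $\min\{1,\zeta T\epsilon\}$, and otherwise start in Clear, announcing in $z_1$ which case holds. The interactive and held-out errors are at most $\epsilon$, and $\mathrm{err}\ge c_0\zeta\min\{1,T\epsilon\}$. ∎

### A.4 Proof of Theorem 3 (No Compounding)

Set
$$r=\log\frac{\lambda(1-q)^2}{q(1+\lambda q)},\qquad v=q+(1-q)e^{-r}.$$
Since $q\le1/3$, we have $r\ge0$. Direct calculation gives
$$1+\lambda v=\frac{1+\lambda q}{1-q},\qquad \log\kappa=rq+\log\frac{1+\lambda v}{2}.\tag{4}$$
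So $\kappa<1$ implies $\lambda v<1$, that is, $1+\lambda q<2(1-q)$. It follows that $\log\lambda\le r\le2\log(1/q)$.

Write $b(s)$ for the probability that $b$ gives to intention $s$. Let $s$ be the most likely intention under $\beta$, so that $e(\beta)=1-\beta(s)$. Let $a$ be the most likely intention under $b$. We claim that
$$\gamma(\beta,b,a)\le r\,e(\beta)+\mathbf 1[a\ne s]\log\kappa.\tag{5}$$

Suppose $a=s$. The ratio $\pi_b(a)/\pi_\theta(a)$ is at most $1$ when $i(\theta)=s$, and at most $\lambda$ otherwise. Hence $\gamma\le e(\beta)\log\lambda$.

Suppose $a\ne s$, so that $b(s)\le1/2$. The first term of $\gamma$ is at most $\log Z$, where $Z=\sum_\theta b(\theta)\lambda^{\mathbf 1[a=i(\theta)]}$. Apply (DV) to the second term with $f(y)=-r\mathbf 1[y\ne s]$. We have $\mathbb E_{O_\beta}f\ge-r(q+e(\beta))$. A type with $i(\theta)\ne s$ produces the reading $s$ with probability at most $q$, so $\mathbb E_{O_\theta}e^f\le v$. Therefore
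$$Z\,\mathbb E_{O_{b^a}}e^f\le b(s)+\lambda v\,(1-b(s))\le\frac{1+\lambda v}{2}.$$
Together with (4), this proves (5).

Let $s_t$ be the most likely intention under $\beta_t$. Lemma 1 and (5) give
$$\log\frac1\kappa\cdot\frac1T\sum_t\Pr(a_t\ne s_t)\le r\epsilon+\eta,$$
with $\eta=0$ for the exact clone. The predictions $s_t$ have average error at most $\epsilon$. Hence $\mathrm{err}\le A\epsilon+\eta/\log(1/\kappa)$.

*Exogenous environments.* Repeat the proof of Lemma 1 under the demonstration law, where $\bar b_t$ is the true posterior, using the potential $\mathbb E\,\mathrm{KL}(\bar b_t\|\bar\beta_t)$. The negative of (1) yields
$$0\le\sum_t\mathbb E_{\rm expert}\Big[\mathbb E_{\theta\sim b_t}\mathrm{KL}(\pi_\theta\|\pi_{b_t})-\mathbb E_{a\sim\pi_{b_t}}\mathrm{KL}(O_{b_t^a}\|O_{\beta_t})\Big].$$

Let $s'_t$ be the most likely intention under $b_t$. The first term is a mutual information. It can only grow if $\pi_{b_t}$ is replaced by the action law of intention $s'_t$, so it is at most $e(b_t)\log\lambda$.

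By convexity, the subtracted term is at least $\mathrm{KL}(O_{b_t}\|O_{\beta_t})$. If $s_t\ne s'_t$, then $\beta_t(s'_t)\le1/2$, and (DV) with $f=-r\mathbf 1[y\ne s'_t]$ gives
$$\mathrm{KL}(O_{b_t}\|O_{\beta_t})\ge-r(q+e(b_t))-\log\frac{1+v}{2}\ge\log\frac1\kappa-r\,e(b_t).$$
Hence $\frac1T\sum_t\Pr(s_t\ne s'_t)\le2r\epsilon_{\rm ho}/\log(1/\kappa)$.

By exogeneity, the joint law of $(s_t,\theta_t)$ is the same under the expert and under every policy. Thus $\epsilon\le(2A-1)\epsilon_{\rm ho}$, and $\mathrm{err}\le2A^2\epsilon_{\rm ho}$. ∎

### A.5 Proof of Theorem 4 (Sampling)

In this setting $\Gamma=L-\mathbb E_a\mathrm{KL}(O_\beta\|O_{b^a})$, where $a\sim\pi_b$ and the sensors are evaluated at $a$. Let $I=\mathbb E_a\mathbb E_{\theta\sim\beta}\mathrm{KL}(O_\theta\|O_\beta)$. Averaging the definition of $\kappa_s$ over $\theta\sim\beta$ gives
$$L\le\kappa_s\,(L-\Gamma+I).$$
If $\kappa_s<1$, every feasible $\mu$ therefore satisfies $\mathbb E_\mu L\le\frac{\kappa_s}{1-\kappa_s}\,\mathbb E_\mu I$.

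Replacing $O_\beta$ by the sensor of the most likely type shows that $I\le C_1(1-\max_\theta\beta(\theta))$. Let $\Delta>0$ be the least total variation distance between two of the $\pi_\theta$. Any $\nu$ is at distance at least $\Delta/2$ from all but at most one of them. By Pinsker's inequality,
$$e(\beta)\ge\frac{\Delta^2}{2}\Big(1-\max_\theta\beta(\theta)\Big).$$
Hence $\Phi(\epsilon)\le C\epsilon$, and Part 1 of Theorem 1 applies.

If $\kappa_s>1$, some $\theta$ and $b$ have $\Gamma(\delta_\theta,b)>0$ and $L(\delta_\theta,b)>0$. By continuity we may take $b(\theta)>0$. Since $e(\delta_\theta)=0$, we get $\Phi(0)>0$.

It remains to check that there is a leak. For fully supported $\beta=b$, (1) shows that $\Gamma(\beta,\beta)$ is the expected relative entropy between the two updated posteriors. These differ for some action, because the sensors are positive and the $\pi_\theta$ are distinct. Part 2 of Theorem 1 now applies with $c=\Phi(0)/2$. ∎

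### A.6 Proof of Theorem 5 (Latency)

**Part 1.** Write $r=r_k$ and $i_j=i(\theta_j)$. Append $k$ dummy steps so that every reading $y_1,\dots,y_T$ is shown.

Let $\bar\beta_t$ now denote the true posterior on the hidden *path* $x_{1:t}$. The demonstration posterior $\bar b_t$ is proportional to $\bar\beta_t\prod_{j<t}\lambda^{\mathbf 1[a_j=i_j]}$. Define a hybrid belief that counts an action as evidence only after its reading has been shown:
$$\tilde b_t\ \propto\ \bar\beta_t\prod_{j\le t-k}\lambda^{\mathbf 1[a_j=i_j]},\qquad D_t=\mathbb E\,\mathrm{KL}(\bar\beta_t\|\tilde b_t).$$
Then $D_t=0$ for $t\le k$, and $\bar b_t\le\lambda^{k-1}\tilde b_t$.

Fix $t\le T$, and let $J=\{j\ge1:t-k<j\le t\}$. Let $s_j$ be the most likely intention under $\beta_j$. Define
$$m_j=\mathbf 1[a_j\ne s_j],\qquad E_t=\bar\beta_t(i_J\ne s_J),\qquad W=\prod_{j\in J}\lambda^{\mathbf 1[a_j=i_j]-\mathbf 1[a_j=s_j]}.$$

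To obtain $\tilde b_{t+k}$, tilt $\tilde b_t$ by $W$, run $k$ steps with the clone's actions treated as a learner's, and condition on $h_{t+k}$. The same procedure without the tilt turns $\bar\beta_t$ into $\bar\beta_{t+k}$. Since $h_{t+k}$ contains $y_J$, the chain rule and data processing give $D_{t+k}-D_t\le\mathbb E\,g_t$, where
$$g_t=\log\mathbb E_{\tilde b_t}W-\mathbb E_{\bar\beta_t}\log W-\mathrm{KL}(P\|Q).$$
Here $P$ and $Q$ are the laws of $y_J$ under $\bar\beta_t$ and under the tilted $\tilde b_t$.

We have $\lambda^{-k}\le W\le\lambda^k$, and $W=1$ when $i_J=s_J$. So $-\mathbb E_{\bar\beta_t}\log W\le rE_t$. If $a_J=s_J$, then $W\le1$ and $g_t\le rE_t$.

Otherwise apply (DV) with $f=-r\mathbf 1[y_J\ne s_J]$. We have $P(y_J\ne s_J)\le E_t+kq$. Any path with $i_J\ne s_J$ has $W\,\mathbb E e^f\le\lambda^k(q+e^{-r})\le1/2$. Therefore
$$g_t\le2rE_t+rkq-\tfrac12\,\tilde b_t(i_J\ne s_J).$$
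If $m_t=1$, then $\bar b_t(i_t\ne s_t)\ge1/2$, so $\tilde b_t(i_J\ne s_J)\ge\lambda^{1-k}/2$. In all cases,
$$g_t\le2rE_t+rkq\sum_{j\in J}m_j-\tfrac14\lambda^{1-k}m_t.$$

Put $M=\sum_{t\le T}\mathbb E\,m_t$. A union bound gives $\sum_t\mathbb E\,E_t\le kT\epsilon$. Summing over $t\le T$,
$$0\le2rkT\epsilon+\big(rk^2q-\tfrac14\lambda^{1-k}\big)M\le2rkT\epsilon-\tfrac18\lambda^{1-k}M.$$
The claim follows from $\mathrm{err}\le\epsilon+M/T$.

**Part 2.** Put $\zeta=4\lambda^{1-k}$ and $q_0=3\zeta/\log\lambda\le q$. Take $k$ large enough that $\zeta\le1/2$, $q_0<1$ and $(1+\lambda q_0)^{k-1}\le2$.

A *burst* consists of $k$ steps with intention Brake. It is followed by a public all-clear and then by the Clear mode. There are three initial modes.

- **Clear**, with prior weight $1$. The intention is always Go, and it is misread as Brake with probability $q_0$.
- **Hazard**, with prior weight $R$. At each step a burst starts with probability $\zeta$. If none starts, the intention is Brake with probability $q_0$ and Go otherwise.
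- **Immediate burst**, with prior weight $2+2R$.

Readings are exact outside Clear.

Suppose the true mode is Clear, so no all-clear ever appears, and suppose the clone has braked at every step before $t$. Set
$$R_t=R\prod_{j\le t-k}(1-\zeta)\,\lambda^{\mathbf 1[y_j=\text{Brake}]}.$$
This is the weight of Hazard relative to Clear, counting only the steps whose readings have been shown. Summing over the remaining steps, the clone's weight on the intention Go at time $t$ is at most
$$1+R_t(1+\lambda q_0)^{k-1}\le1+2R_t.$$

For $t\le k$, the immediate burst gives Brake a weight of at least $2+2R$. For $t>k$, a burst starting at step $t-k+1$ gives Brake a weight of at least $R_t\zeta\lambda^{k-1}=4R_t$. So the clone keeps braking as long as $R_t>1/2$.

The increments of $\log R_t$ after time $k$ are i.i.d., with mean $\log(1-\zeta)+3\zeta>0$. For large $R$, the clone therefore brakes forever with probability at least $1/2$, given Clear.

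The constant prediction Go makes at most $k+1/\zeta$ expected mistakes in total. Mixing with an announced Clear environment, as in Appendix A.3, completes the proof. ∎
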